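# Graph-Based Product Form at Finite Depth: Three Families of Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Grosof introduced a hierarchy of product forms that a Markov chain can owe to its transition graph alone, and gave sufficient conditions for reaching its higher levels. For graphs of bounded out-degree, we determine exactly which ones reach a finite level. More generally, say that a finite or countable strongly connected graph has *finite depth* if, for some $d$, every ratio of two stationary probabilities is given, for all positive-recurrent rates, by a subtraction-free formula with arbitrary products and quotients and at most $d$ nested two-term sums. We prove that a graph has finite depth if and only if, for some $N$, it excludes three directed minors: two states joined by $N$ parallel transitions, an $N$-state queue that can be cleared when full, and an $N$-state queue that serves jobs in pairs. The bounds between $d$ and $N$ do not depend on the graph, so the theorem also applies to families of finite chains. When the three minors are excluded, we construct the product form explicitly. The class is unchanged if the formulas only have to be correct up to constant factors.

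## 1 Introduction

The stationary distribution of a birth-and-death process is a product, whatever its transition rates. Comte and Grosof [CG] asked which other transition graphs force a simple stationary distribution. They measured simplicity by the number of alternations between sums (S) and products (P) needed to write a ratio $\pi_i/\pi_j$, where each sum ranges over neighbors of a state. This gives a hierarchy S, PS, SPS, PSPS, and so on. They characterized the pairs of states at the lowest level, and gave sufficient conditions for the other levels in terms of cuts.

This leaves open which graphs belong to the hierarchy at all. A failure of the cut method does not show that no shallow formula exists. In the other direction, a shallow formula may involve divisions and very large irreducible polynomials, and there is no evident reason for it to be visible in the graph.

We answer the question for graphs of bounded out-degree, a class that contains the three queueing systems analyzed in [CG]. Consider the following chains, where $N\ge3$.

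- $\mathsf{Fan}_N$ has two states, $N$ parallel transitions from the first to the second, and one transition back.
- $\mathsf{Clear}_N$ has states $1,\dots,N$, transitions $k\to k+1$ and $k+1\to k$, and one more transition $N\to1$.
- $\mathsf{Pair}_N$ has states $1,\dots,N$ and transitions $k\to k+1$ and $k+2\to k$.

Our main result, Theorem 5, says that these are the only obstructions. *A chain of bounded out-degree has a product-form stationary distribution at some finite level if and only if, for some $N$, none of the three is a minor of its transition graph.* Taking minors amounts to letting rates tend to zero or to infinity. The degree assumption can be removed if we bound the number of terms in each sum instead.

The harder direction is to build a formula when the minors are absent. We expand the spanning-tree polynomial by conditioning on the edge that leaves one state, the *pivot*, then factoring and repeating. The key is to choose all pivots along a single walk that starts at the root of the trees. The edges leaving the root do not appear in the polynomial, but they tell us in which order to expand it. We show that a long expansion in this order always produces one of the three minors.

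### 1.1 Contributions

Section 3 states the characterization, with explicit bounds in both directions, and shows that none of the three families can be omitted. It also proves that the minors rule out shallow formulas, even approximate ones. Section 4 proves the converse for finite chains (Proposition 12) and for infinite chains (Proposition 16). In the infinite case, this includes showing that each ratio depends on only finitely many rates. Section 5 applies the theorem to batch arrivals, to tandem queues, and to chains in which every transition has a reverse transition.

### 1.2 Prior work

**Product form.** Classical product forms rest on reversibility or partial balance, which are conditions on the rates [K]. Formal Markov chains and the hierarchy studied here are due to Comte and Grosof [CG]. They prove necessity of their conditions only for the S level.

**Symbolic solutions.** By the Markov chain tree theorem [AT], the stationary distribution of a finite chain is proportional to its spanning-tree polynomials. Mihalák, Uznański and Yordanov [MUY] found the prime factorization of these polynomials. They proposed alternating factorization with deletion and contraction, used heuristics to choose the edges, and left the best choice open. Our expansion follows their scheme, and Lemma 11 is a form of their decomposition rules. What we add is the choice of pivots and the bound on the resulting depth.

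**Subtraction-free formulas.** Fomin, Grigoriev and Koshevoy [FGK] showed that division exponentially reduces the size of subtraction-free circuits for spanning-tree polynomials. In contrast, our theorem shows that divisions beyond a single final one do not enlarge the class of chains of finite depth. Our lower bound reduces to a theorem of Haase, Hertrich and Loho [HHL] on neural networks with integer weights.

**Directed minors.** Our minors correspond to the deletions, cycle contractions and out-contractions of Kintali and Zhang [KZ], with parallel edges retained. Hatzel, Kwon, Lee and Wiederrecht [HKLW] characterized bounded cycle rank by three families of butterfly minors. Cycle rank measures something different: birth-and-death processes have unbounded cycle rank, yet have the simplest product form.

## 2 Model and definitions

### 2.1 Graph notation and terminology

Graphs are directed and countable. They may have parallel edges, and loops are discarded. An edge goes from its *tail* to its *head*. A *path* has distinct states, while a *walk* may repeat them. We identify paths and walks with their sets of states when convenient, and write $P[u,v]$ for the part of $P$ from $u$ to $v$.

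A set of states is *strongly connected* if it induces a strongly connected subgraph, and *component* means strongly connected component. As in [CG], $A_t(G\setminus X)$ is the set of states that have a path to $t$ avoiding $X$. We use Menger's theorem only for two paths, a case in which it also holds for infinite graphs.

### 2.2 Markov chains and depth

A *formal Markov chain* is a strongly connected graph $G=(V,E)$ with a free variable $q_e$ for each edge $e$. Positive values of these variables are *admissible* if they are the rates of a positive-recurrent continuous-time chain. We write $\pi$ for its stationary distribution.

Admissible rates always exist. Cover the edges by cycles with positive weights, decreasing fast enough that the resulting edge flows $\phi_e$ are summable. Then let $q_e$ be $\phi_e$ divided by the total flow out of the tail of $e$.

We use two standard facts. First, for each set $X$, the sum of $\pi_{\mathrm{tail}(e)}q_e$ over the edges leaving $X$ equals the same sum over the edges entering $X$. This is the *cut equation* [K]. Second, if $G$ is finite, then

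$$\pi_i\,T_j(G)=\pi_j\,T_i(G), \tag{1}$$

where $T_r(G)$ is the sum of $\prod_{e\in\tau}q_e$ over the spanning trees $\tau$ directed toward $r$ [AT].

**Definition 1 (Depth).** Let $\mathcal L_0$ consist of the monomials with a positive coefficient and integer exponents. Let $\mathcal L_{d+1}$ consist of the finite products of elements of $\mathcal L_d$ and of terms $(f+g)^{\pm1}$ with $f,g\in\mathcal L_d$. A positive function $\varphi$ is *$d$-approximable* if $f/c\le\varphi\le cf$ on its domain, for some $f\in\mathcal L_d$ and some constant $c$.

A formal Markov chain has *depth at most $d$* if each ratio $\pi_i/\pi_j$ agrees with an element of $\mathcal L_d$ for all admissible rates. It has *approximate depth at most $d$* if each ratio is $d$-approximable. The constant $c$ may depend on $i$ and $j$.

The formulas that we construct have a more special shape.

**Definition 2 (Branching expression).** The constant $1$ is a branching expression of height $0$. A branching expression of height at most $h+1$ is a finite product of sums

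$$\sum_{e\in F}q_e f_e,$$

where each $F$ is a finite nonempty set of edges with a common tail, and each $f_e$ is a branching expression of height at most $h$. The *width* is the largest size of a set $F$ used anywhere in the expression.

An expression of height $h$ and width at most $N$ belongs to $\mathcal L_{h\lceil\log_2N\rceil}$.

In [CG], a chain has a $(\mathrm{PS})^n$-product-form distribution if all pairs satisfy $\pi_if_{i,j}=\pi_jf_{j,i}$ with factors built from the rates by $n$ alternations of products and sums. Each sum is indexed by out-neighbors of one state, and inverses are allowed in products. A branching expression of height $n$ is such a factor. Conversely, if out-degrees are at most $\Delta$, then such a factor belongs to $\mathcal L_{n\lceil\log_2\Delta\rceil}$.

Some limit on the length of sums is necessary, since otherwise (1) would put every finite chain at the same level. In particular, a cut equation with an unbounded number of terms does not count as one layer.

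### 2.3 Minors and exits

**Definition 3 (Minor).** A graph $H$ is a *minor* of $G$ if there are disjoint *branch sets* $V_u\subseteq V(G)$ and *bases* $b_u\in V_u$, for $u\in V(H)$, such that:

1. every state of $V_u$ reaches $b_u$ inside $V_u$;
2. distinct edges $(u,v)$ of $H$ are represented by distinct edges of $G$, each with its head in $V_v$ and its tail reachable from $b_u$ inside $V_u$.

For $N\ge3$, a formal Markov chain is *$N$-free* if none of $\mathsf{Fan}_N$, $\mathsf{Clear}_N$, $\mathsf{Pair}_N$ is a minor of it.

Taking unions of branch sets shows that a minor of a minor is a minor.

Let $X$ be strongly connected and let $t\notin X$. An *exit of $X$ toward $t$* is an edge from $X$ to $A_t(G\setminus X)$.

**Lemma 4.** *In an $N$-free chain, a strongly connected set $X$ has fewer than $N$ exits toward any given state $t\notin X$.*

*Proof.* Follow a path from $t$ until it enters $X$, and let $t'$ be its last state outside $X$. Given $N$ exits toward $t$, the branch sets $X$ and $A_{t'}(G\setminus X)$, the latter with base $t'$, would form a $\mathsf{Fan}_N$ minor. ∎

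## 3 Finite depth and excluded minors

### 3.1 Main theorem

Let $h(N)=(3N)^{9N^4}$.

**Theorem 5.** *Let $G$ be a finite or countable formal Markov chain.*

*(a) If $G$ has approximate depth at most $d$, then $G$ is $(2^{d+1}+3)$-free.*

*(b) If $G$ is $N$-free, then for all states $i,j$ there are branching expressions $f_{i,j}$ and $f_{j,i}$, of height at most $h(N)$ and width less than $N$, such that $\pi_if_{i,j}=\pi_jf_{j,i}$ for all admissible rates.*

*Consequently, the following statements are equivalent:*

1. *$G$ has finite depth.*
2. *$G$ has finite approximate depth.*
3. *$G$ is $N$-free for some $N$.*

*If $G$ has bounded out-degree, they are also equivalent to:*

4. *$G$ has a $(\mathrm{PS})^n$-product-form stationary distribution for some $n$.*

*Proof.* Part (a) is proved in Section 3.3. Part (b) follows from (1) and Propositions 12 and 16. The equivalences follow from (a), (b) and the comparisons after Definition 2. ∎

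A single finite chain satisfies all four statements, so for finite chains the content lies in the uniform bounds. A family of chains has bounded depth if and only if its members are $N$-free for a common $N$.

### 3.2 Illustrative examples

**Two routes with restarts.** Join a state $s$ to a state $t$ by two paths with disjoint interiors, each having $n$ interior states. Add an edge to $s$ from every other state. Let $\alpha,\alpha'$ be the rates out of $s$. Let $p_k,p'_k$ be the probabilities of moving forward from the $k$th interior state of each path. Then

$$\pi_t\,q_{t,s}=\pi_s\Big(\alpha\prod_{k=1}^np_k+\alpha'\prod_{k=1}^np'_k\Big).$$

The $p_k$, the $p'_k$, and the ratios $\pi_v/\pi_s$ for $v\ne t$ lie in $\mathcal L_1$. The depth is therefore at most $2$ for every $n$. Yet $T_t$ is irreducible of degree $2n+1$, by [MUY, Theorem 3.5]. Bounded depth thus allows arbitrarily large irreducible factors.

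**All three families are needed.** Each family excludes a fixed member of the other two. This is clear for $\mathsf{Fan}_n$, which has two states.

A proper strongly connected subset of $\mathsf{Clear}_n$ is an interval with at most two leaving edges, so $\mathsf{Fan}_3$ is not a minor. Branch sets are arcs of the underlying cycle, so none is adjacent to three others. Hence $\mathsf{Pair}_4$ is not a minor.

A strongly connected subset of $\mathsf{Pair}_n$ is an interval with at most three leaving edges, so $\mathsf{Fan}_4$ is not a minor. A $\mathsf{Clear}_4$ minor would give, for $k=1,2,3$, an interval $I_k\subseteq V_k\cup V_{k+1}$ containing $b_k$ and $b_{k+1}$. As $I_1$ and $I_3$ are disjoint, $b_1$ and $b_4$ would lie on opposite sides of $I_2$. A path from $b_4$ to $b_1$ in $V_4\cup V_1$ would then jump over two consecutive states, which is impossible.

### 3.3 Finite approximate depth implies excluded minors

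We start with an observation about limits. In $f\in\mathcal L_d$, replace each variable by an integer power of $\varepsilon$ times a monomial in new variables. Then $f=\varepsilon^a(g+o(1))$ pointwise as $\varepsilon\to0$, for some integer $a$ and some $g\in\mathcal L_d$. This follows by induction, since leading terms are positive and cannot cancel. Hence *a finite positive limit of a $d$-approximable function under such a substitution is $d$-approximable.*

**Lemma 6.** *If $G$ has approximate depth at most $d$, then so does every finite strongly connected minor $H$ of $G$.*

*Proof.* First let $G_0$ be a finite strongly connected subgraph of $G$, with state set $V_0$. Fix admissible rates $q^\circ$ on $G$. Leave the rates of $G_0$ free. Give each other edge the rate $\varepsilon q^\circ_e$ if its tail is in $V_0$, and $q^\circ_e$ otherwise.

Excursions outside $V_0$ still have finite mean duration, so these rates are admissible. The restriction of $\pi$ to $V_0$ is stationary for the chain watched on $V_0$, whose rates are those of $G_0$ up to $O(\varepsilon)$. By (1), its ratios converge to those of $G_0$. Hence $G_0$ has approximate depth at most $d$.

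Now take branch sets for $H$. In each of them, keep only the base and the states on paths from the base to the tails of the representing edges, from these tails back to the base, and from the heads to the base, using one path for each purpose. The graphs induced by the branch sets, together with the representing edges, form a finite strongly connected subgraph $G_0$. Give rate $1/\varepsilon$ to the edges inside branch sets.

With unit rates, the graph induced by $V_u$ has a unique stationary law $\nu_u$, which is positive on the states reachable from $b_u$. Multiplying the balance equations by $\varepsilon$ shows that every limit point of $\pi$ has the form $m_u\nu_u$ on each $V_u$. The cut equations for the branch sets say that $(m_u)$ is stationary for $H$, with rates $\nu_u(\mathrm{tail}(e))\,q_e$ on the edges leaving $u$. Thus $\pi_{b_u}/\pi_{b_v}$ converges to the corresponding ratio in $H$, up to constant rescalings of the ratio and of the rates. ∎

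We use the following result [HHL, Theorem 3]: *no ReLU network with integer weights and $d$ hidden layers, of any width, computes $\max(0,z_1,\dots,z_{2^d})$.*

**Lemma 7.** *If $1+y_1+\dots+y_m$ is $d$-approximable, then $m<2^d$.*

*Proof.* Put $y_k=t^{z_k}$, take logarithms in base $t$, and let $t\to\infty$. Constants disappear, products and quotients become integer linear combinations, and sums become maxima. With $\sigma(a)=\max(a,0)$, we have $a=\sigma(a)-\sigma(-a)$ and $\max(a,b)=a+\sigma(b-a)$. So an integer network with $d$ hidden layers computes $\max(0,z_1,\dots,z_m)$. If $m\ge2^d$, setting the extra variables to zero contradicts the cited result. ∎

By a monomial change of variables, Lemma 7 also applies to $1+w_1+w_1w_2+\dots+w_1\cdots w_m$.

*Proof of Theorem 5(a).* Let $m=2^d$ and $N=2m+3$. By Lemma 6, it suffices to show that none of the three chains has approximate depth at most $d$. For $\mathsf{Fan}_N$, the ratio is $(q_1+\dots+q_N)/q_0$, and Lemma 7 applies after setting $q_0=q_N=1$.

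In $\mathsf{Clear}_N$, give $k+1\to k$ the rate $w_k$ and all other edges the rate $1$. The cut equations are $\pi_k=w_k\pi_{k+1}+\pi_N$. Hence

$$\pi_1/\pi_N=1+w_1+w_1w_2+\dots+w_1\cdots w_{N-1},$$

and Lemma 7 applies.

In $\mathsf{Pair}_N$, give $k\to k+1$ the rate $\lambda_k$ and all other edges the rate $1$. For $2\le k<N$, the cut equations are $\lambda_k\pi_k=\pi_{k+1}+\pi_{k+2}$, with $\pi_{N+1}=0$. The quantities $u_k=\lambda_k\cdots\lambda_{N-1}\pi_k/\pi_N$ therefore satisfy

$$u_N=u_{N-1}=1,\qquad u_k=u_{k+1}+\lambda_{k+1}u_{k+2}\quad(2\le k\le N-2).$$

So $u_2$ is the sum of $\prod_{k\in J}\lambda_k$ over the sets $J\subseteq\{3,\dots,2m+2\}$ with no two consecutive elements.

A largest such set takes one element from each pair $\{2s+1,2s+2\}$. It takes the smaller element in an initial run of pairs and the larger one afterwards. With $\lambda_{2s+1}=w_s/\varepsilon$ and $\lambda_{2s+2}=1/\varepsilon$ for $1\le s\le m$, we get

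$$\varepsilon^mu_2\longrightarrow1+w_1+w_1w_2+\dots+w_1\cdots w_m .$$

By Lemma 7, $\pi_2/\pi_N$ is not $d$-approximable. ∎

## 4 Excluded minors imply finite depth

Section 4.1 identifies a configuration that no $N$-free chain contains: two disjoint paths running through a long corridor. Section 4.2 defines the expansion. Sections 4.3 and 4.4 show that a long expansion would create this configuration. Section 4.5 treats infinite chains.

### 4.1 Two disjoint paths cannot cross a long corridor

A *corridor* of length $n$ is a sequence $S_1,\dots,S_n$ of strongly connected sets such that $S_a$ meets $S_b$ if and only if $|a-b|\le1$. Merging consecutive sets of a corridor gives a corridor.

**Lemma 8.** *In an $N$-free chain, let $S^*_1,S^*_2,\dots$ be obtained from a corridor by merging its sets in consecutive groups of $2N$. If $b$ lies between $a$ and $c$, then every path from $S^*_a$ to $S^*_c$ meets $S^*_b$.*

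*Proof.* We claim that no path from $S_a$ to $S_c$ with $|a-c|\ge2N-2$ has its interior outside the corridor. Otherwise, after discarding, merging and renumbering sets, there is such a path from $S_{2N-1}$ to $S_1$ in a corridor of length $2N-1$.

Let $K_1=S_1$. For $1\le k<N$, let $K_{k+1}$ be the component containing $S_{2k+1}$ in the graph induced by $(S_{2k}\cup S_{2k+1})\setminus S_{2k-1}$. These $N$ sets are disjoint. Inside $S_{2k}$, choose a shortest path from $K_k$ to $K_{k+1}$ and a shortest path back. Their interiors avoid all the sets $K_l$. The interiors are also disjoint, since a common state would belong to $K_{k+1}$.

Add the interior of each chosen path, and that of the path from $S_{2N-1}$ to $S_1$, to the set $K_l$ where the path ends. This gives a $\mathsf{Clear}_N$ minor, which proves the claim.

Label each state of the corridor by the first set that contains it. By the claim, successive labels along any path differ by less than $2N-2$. A path therefore cannot skip a whole group. ∎

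**Lemma 9.** *Let $P$ and $Q$ be disjoint paths in an $N$-free chain. From any state to any other there is a path that splits into fewer than $N$ consecutive pieces, each avoiding $P$ or avoiding $Q$.*

*Proof.* Group the visits of a walk to $P\cup Q$ into maximal *runs* of visits to the same path. Among the walks between the two given states, choose $Y$ with the fewest runs, say $m$. Erasing loops creates no runs, so we may take $Y$ to be a path. The case $m=0$ is clear.

Let $z_k$ be the last state of run $k$ along $Y$. Let $Y_k$ be the part of $Y$ after $z_{k-1}$, up to and including $z_k$, where $Y_1$ starts at the beginning of $Y$. Each $Y_k$ avoids $P$ or $Q$, and the end of $Y$ can be appended to $Y_m$. It remains to show that $m<N$.

Runs $k$ and $k+2$ lie on the same path, say $P$. Along $P$, all states of run $k+2$ come before all states of run $k$, since otherwise a shortcut along $P$ would reduce the number of runs. Let $y_k$ be the state of run $k$ that comes last along its path $P$ or $Q$. Let $I_k$ be the segment of that path after $y_{k+2}$, up to and including $y_k$. If $k+2>m$, start $I_k$ at the beginning of the path.

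The segment $I_k$ contains run $k$, and the sets $V_k=Y_k\cup I_k$ are disjoint. Every state of $V_k$ reaches $z_k$ inside $V_k$, because $y_k\in Y_k$. Also, $z_k$ reaches $y_k$ along $I_k$. For $k<m$, the edge of $Y$ leaving $z_k$ enters $V_{k+1}$. For $k\ge3$, the edge of $P$ or $Q$ leaving $y_k$ enters $V_{k-2}$. If $m\ge N$, the sets $V_1,\dots,V_N$ with bases $z_k$ therefore form a $\mathsf{Pair}_N$ minor. ∎

**Proposition 10.** *Let $S_1,\dots,S_n$ be a corridor of length $n=8N^3$ in an $N$-free chain. Any two paths from $S_n$ to $S_1$ share a state that is neither a common first state nor a common last state.*

*Proof.* Form $S^*_1,\dots,S^*_{4N^2}$ as in Lemma 8. Put $K_s=S^*_{2s+1}$ for $1\le s\le M=2N^2-2$. These sets are disjoint from each other and from $S_1\cup S_n$. By Lemma 8, two paths violating the statement contain disjoint subpaths $P$ and $Q$ from $K_M$ to $K_1$.

Take a path from $K_1$ to $K_M$ as in Lemma 9. Its first visits to $K_1,\dots,K_M$ occur in that order, and $M\ge N(N+2)$. So one of its pieces contains a path $Y'$ from $K_a$ to $K_b$ with $b=a+N+1$. By symmetry, suppose that $Y'$ avoids $Q$.

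Let $P'$ be a subpath of $P$ from $K_b$ to $K_a$. Let $Q'$ be the interior of a shortest subpath of $Q$ from $K_b$ to $K_a$. The set $X=K_a\cup K_b\cup Y'\cup P'$ is strongly connected and avoids $Q'$.

Each of the $N$ sets $K_s$ with $a<s<b$ meets both $X$ and $Q'$. It therefore contains a path from $X$ to $Q'$, and hence an exit of $X$ toward the last state of $Q'$. This contradicts Lemma 4. ∎

### 4.2 The expansion

A *rooted graph* is a finite graph $D$ with a state $r$ that has no leaving edges and is reachable from every state. Write $T(D)=T_r(D)$. To *contract* an edge $e=(u,v)$, delete the edges leaving $u$, redirect to $v$ the edges entering $u$, and delete $u$ and any loops. Edges keep their variables, and the result is denoted $D/e$.

A nonempty proper subset $A$ of the non-root states is *splitting* if all edges leaving $A$ have the same head. A rooted graph is *prime* if it has a non-root state and no splitting set.

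**Lemma 11** (cf. [MUY]).

*(a) For every rooted graph $D$, we have $T(D)=\prod_lT(D_l)$, where each $D_l$ is prime and is obtained from $D$ by contractions.*

*(b) Let $D$ be prime. Then $D\setminus r$ is strongly connected. Every non-root state $v$ reaches $r$ avoiding any other given non-root state. Moreover, $v$ has two paths to $r$ with disjoint interiors, where we allow both to be the same single edge.*

*Proof.* (a) Suppose that all edges leaving a splitting set $A$ enter $w$. Let $D'$ consist of $A$, the root $w$, and the edges with tail in $A$. Let $D''$ be obtained by deleting these edges and merging $A$ into $w$. A choice of one leaving edge per non-root state is acyclic in $D$ exactly when it is acyclic in both $D'$ and $D''$, counting a loop as a cycle. Hence $T(D)=T(D')T(D'')$.

Fix a spanning tree of $D$. Contracting its edges with tail in $A$ gives $D''$. Contracting its other edges gives $D'$, because the tree path from $w$ to $r$ avoids $A$. Induction completes the proof.

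(b) If $D\setminus r$ were not strongly connected, a terminal component would be splitting. If some state other than $w$ could reach $r$ only through the non-root state $w$, the set of all such states would be splitting. The last assertion follows from Menger's theorem. ∎

We call the graphs $D_l$ the *prime factors* of $D$. For a prime $D$ and a non-root state $x$, called the *pivot*, each $D/e$ below is a rooted graph and

$$T(D)=\sum_{e\text{ leaving }x}q_e\,T(D/e). \tag{2}$$

Alternating Lemma 11(a) with (2) produces a branching expression.

**Proposition 12.** *Let $G$ be a finite $N$-free chain and let $r\in V$. With the pivots chosen as below, the expansion of $T_r(G)$ has width less than $N$ and height at most $h(N)$.*

Since the prime factors partition the non-root states, induction on the height shows that this expression has at most $N^{h(N)}|V|$ occurrences of variables. For fixed $N$, its size is linear.

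The proof occupies the rest of this subsection and the next two.

**Fibers.** After a sequence of contractions, the contracted edges form a forest in the original graph. Each original state has a *forest path* to a unique remaining state $u$, and we say that it lies in the *fiber* of $u$. A path in the contracted graph lifts to the original graph by inserting forest paths. The lift visits only the fibers of the states on the path.

**The first pivot.** Delete the edges leaving $r$, and let $H_1$ be a prime factor of the resulting rooted graph. In $G$, follow a path from $r$ to a non-root state of $H_1$ until it first leaves the fiber of $r$. It then enters the fiber of some state $x_1$, which we take as the pivot.

Let $H$ be $H_1$ with an added edge $(r,x_1)$. It is strongly connected. It is also a minor of $G$, with the fibers as branch sets, so it is $N$-free. From now on we work in $H$.

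**The later pivots.** Consider a branch $H_1,\dots,H_K$ of the recursion. Thus $H_{k+1}$ is a prime factor of $H_k/e$, for some edge $e$ leaving the pivot $x_k$. With fibers taken in $H$, write:

- $U_k$ for the set of non-root states of $H_k$;
- $W_k$ for the fiber of $r$, and $B_k$ for the fiber of $x_k$;
- $C_k$ for the component of $H\setminus W_k$ that contains $U_k$.

The component $C_k$ exists by Lemma 11(b) and lifting. As $k$ increases, the forest and the sets $W_k$ grow, while the sets $C_k$ shrink.

To choose $x_{k+1}$, take a path from $x_k$ to $U_{k+1}$ inside $C_k$. Let $y$ be its first state outside $W_{k+1}$, which may be $x_k$ itself. Let $x_{k+1}$ be the state of $U_{k+1}$ whose fiber contains $y$.

Go from $x_k$ to $y$ along the chosen path, and then to $x_{k+1}$ along the forest. Starting with the edge $(r,x_1)$, these pieces form a walk $R$. Let $R_k$ be the part of $R$ constructed when $x_k$ is chosen. Positions such as $x_k$ on $R$ refer to the ends of these pieces.

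We need four properties.

**(P1)** $R_k\subseteq W_k\cup B_k$. Indeed, $B_k$ is contained in $W_{k+1}$ or in $B_{k+1}$, and the new piece lies in their union.

**(P2)** From $x_k$ on, $R$ stays in $C_k$. Indeed, each later piece avoids $W_k$ and has both ends in $U_k$.

**(P3)** If $j\le m$ and $R_j$ meets $C_m$, then $x_j\in C_m$. Indeed, a common state lies outside $W_m$, hence in $B_j$ by (P1). Its forest path to $U_m$ avoids $W_m$ and passes through $x_j$.

**(P4)** There are paths $P_k$ and $Q_k$ from $x_k$ to $W_k$ whose interiors are disjoint and avoid $B_k\cup W_k$. They are lifts of the paths in Lemma 11(b).

Let $X_k$ be the closed walk made of $R_k$, then $P_k$, then the forest path to $r$. By (P1), it lies in $W_k\cup B_k\cup P_k$, so it avoids the interior of $Q_k$. Define $X'_k$ in the same way with $P_k$ and $Q_k$ exchanged.

By Lemma 11(b) and lifting, each edge leaving $x_k$ in $H_k$ is an exit of $\{x_k\}$ toward $r$ in $H$. Lemma 4 gives the bound on the width. It remains to bound $K$.

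### 4.3 Every pivot eventually escapes

**Lemma 13.** *Let $g=(3N)^{2N^2}$ and $b=a+g\le K$. Then $x_a$ has a path to $r$ that avoids $C_b$.*

*Proof.* Let $\Omega=A_r(H\setminus C_b)$, which contains $W_b$. Suppose that $x_a\notin\Omega$.

*Step 1: The pivots lie on one forest path.* Since $x_a\notin W_b$, the pivot rule gives $B_a\subseteq B_{a+1}\subseteq\dots\subseteq B_b$. The part of $R$ from $x_a$ to $x_b$ is therefore a forest path $S$, which visits the distinct states $x_a,\dots,x_b$ in order. For $a\le j\le b$, the part $S[x_a,x_j]$ lies in $B_j$, and the rest of $S$ avoids $B_j\cup W_j$.

The path $S$ avoids $W_b$ and ends in $C_b$, so it stays in $C_b$ once it has entered. Its earlier states are not in $\Omega$, since $x_a$ is not. Hence $S$ avoids $\Omega$.

Every edge entering $\Omega$ is an exit of $C_b$ toward $r$. The set $\Theta$ of tails of these edges therefore has fewer than $N$ elements.

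*Step 2: Missing a segment.* Take $2N$ disjoint segments of $S$ after $x_j$. We claim that $P_j$ or $Q_j$ avoids one of them. Otherwise $S$ contains, after $x_j$, $N$ disjoint subpaths from $P_j$ to the interior of $Q_j$. On each subpath, the edge leaving its last state in $X_j$ is an exit of $X_j$ toward the last interior state of $Q_j$. This contradicts Lemma 4.

*Step 3: Nesting.* Let $M=2N^2$. We build nested intervals of indices $I_0\supseteq\dots\supseteq I_M$ with $|I_s|=(3N)^{M-s}$, starting from $I_0=\{a,\dots,b-1\}$. Write $j_s=\min I_s$.

For $s<M$, choose $2N$ disjoint subintervals of $I_s\setminus\{j_s\}$ of size $|I_s|/(3N)$. By Step 2, some $Z_s\in\{P_{j_s},Q_{j_s}\}$ avoids the segment of $S$ spanned by the pivots of one subinterval. Let $I_{s+1}$ be that subinterval.

Write $I_M=\{m\}$. Let $v_s$ be the last state of $Z_s$ that lies on $S[x_a,x_m]$, and let $e_s$ be the next edge of $Z_s$. Along $S$, the state $v_s$ is not before $x_{j_s}$, by (P4). It is strictly before $x_{j_{s+1}}$, by the choice of $I_{s+1}$. So $v_0,\dots,v_{M-1}$ are distinct.

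*Step 4: Counting.* The path $Z_s$ ends in $\Omega$. Follow it from $v_s$, and stop just before it first enters $\Omega$. This subpath ends at a state $t_s\in\Theta$. After $v_s$, it avoids $\Omega$, $B_a$ and $S[x_a,x_m]$, so it avoids $R_m\cup W_m$. There are three cases.

- We have $t_s=v_s$. This happens for fewer than $N$ values of $s$.
- After $v_s$, the subpath meets $P_m\cup Q_m$, necessarily at an interior state. If it meets $Q_m$ first, then $e_s$ is an exit of $X_m$ toward the last interior state of $Q_m$. If it meets $P_m$ first, the same holds for $X'_m$ and $P_m$. This happens for fewer than $2N$ values of $s$.
- Otherwise, $e_s$ is an exit of $X_m$ toward $t_s$. This happens for fewer than $N^2$ values of $s$.

Hence $2N^2=M<N^2+3N$, which is false for $N\ge3$. ∎

### 4.4 Escaping pivots yield a corridor

Let $n=8N^3$ and $L=(3N)^{Nn}$. Since $Lg\le h(N)$, it suffices to rule out $K>Lg$. Suppose that $K>Lg$. Keep only the stages $1,1+g,\dots,1+Lg$, and renumber them $1,\dots,L+1$.

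For $k\le L$, let $O_k$ be the component of $H\setminus C_{k+1}$ that contains $r$. By Lemma 13, $x_k$ reaches $r$ avoiding $C_{k+1}$. By (P3), $R_k$ avoids $C_{k+1}$ too. Thus

$$O_1\subseteq O_2\subseteq\cdots,\qquad O_k\cap C_{k+1}=\emptyset,\qquad R_k\subseteq O_k. \tag{3}$$

The walk $R$ leads from earlier pivots to later ones. The next lemma provides return paths that stay away from both ends of the sequence.

**Lemma 14.** *Let $a\ge1$ and $I\subseteq\{a+1,\dots,L\}$, with $|I|\ge(2N)^N$. There is $I'\subseteq I$ with $|I'|\ge|I|/(2N)^N$ such that, for all $j<k$ in $I'$, some path from $x_k$ to $x_j$ avoids $O_a\cup C_{k+1}$.*

*Proof.* Fix a path $Y$ from $x_{L+1}$ to $x_{a+1}$ inside $C_{a+1}$. Let $Y^k$ be the part of $Y$ from its last state in $C_k$ onward. For $k\in I$, fix a path $Z_k$ inside $O_k$ from $x_k$ to $O_a$, stopped when it first meets $O_a$.

We proceed in rounds, starting from $J=I$. Given $J$ with $|J|\ge2N$, put $b=1+\max J$ and

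$$X=R[x_{a+1},x_b]\cup C_b\cup Y^b .$$

This set is strongly connected. It lies in $C_{a+1}$, so it avoids $O_a$. For $k\in J$, the last state of $Z_k$ in $X$ is therefore the tail of an exit of $X$ toward $r$.

By Lemma 4, this is the same state $v$ for all $k$ in a set $J^*\subseteq J$ with $|J^*|\ge|J|/N\ge2$. For these $k$, the pivot $x_k$ reaches $v$ inside $O_k\setminus O_a$. In particular, $v\notin C_{k+1}$, so $v\notin C_b$. There are three cases.

1. *The state $v$ lies on $R[x_{a+1},x_b]$.* Let $k_1=\min J^*$. By (P2), $v$ comes before $x_{k_1+1}$ on $R$. For $j\in J^*\setminus\{k_1\}$, it thus reaches $x_j$ along $R$ inside $C_{a+1}\cap O_j$. Take $I'=J^*\setminus\{k_1\}$.
2. *The state $v$ lies on $Y^{k+1}$ for at least half of the $k\in J^*$.* Take these indices as $I'$. From $v$, follow $Y$ to $x_{a+1}$ and then $R$ to $x_j$. This avoids $O_a\cup C_{k+1}$.
3. *Neither case holds.* Then $v\in Y^b$. Start a new round with the indices $k\in J^*$ for which $v\notin Y^{k+1}$.

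Each round keeps at least a fraction $1/(2N)$ of the indices, so we are done unless Case 3 occurs $N$ times. Suppose that it does. Let $v_1,\dots,v_N$ be the states found, and let $k$ be an index that survives all $N$ rounds. Let $b_s$ be the value of $b$ for the set that survives round $s$, so that $b_s\ge k+1$.

Along $Y$, the state $v_s$ comes strictly before the first state of $Y^{b_s}$, which lies in $C_{k+1}$. For $s<N$, the state $v_{s+1}$ lies on $Y^{b_s}$. Since every $v_s$ is in $O_k$, the path $Y$ contains $N$ edge-disjoint subpaths from $O_k$ to $C_{k+1}$. Each contains an exit of $O_k$ toward $x_{k+1}$, contradicting Lemma 4. ∎

*End of the proof of Proposition 12.* Let $J_0=\{1,\dots,L\}$. For $s=1,\dots,n$, put $a_s=\min J_{s-1}$, and obtain $J_s$ from Lemma 14 applied to $a_s$ and $J_{s-1}\setminus\{a_s\}$. Since $2(2N)^N\le(3N)^N$, induction gives $|J_s|\ge(3N)^{N(n-s)}$, so every application is valid. Put $a_{n+1}=\min J_n$.

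Let $S_1=O_{a_2}$. For $2\le s\le n$, both $a_s$ and $a_{s+1}$ belong to $J_{s-1}$. Let $S_s$ be the closed walk made of $R[x_{a_s},x_{a_{s+1}}]$ and the return path given by Lemma 14.

By (P2) and (3), this walk avoids $O_{a_{s-1}}$ and $C_{a_{s+1}+1}$. It contains $x_{a_{s+1}}$, so it lies in the component $O_{a_{s+1}}$. Therefore

$$S_s\subseteq O_{a_{s+1}}\setminus O_{a_{s-1}} .$$

Sets whose indices differ by at least two are thus disjoint, while consecutive sets share a pivot. So $S_1,\dots,S_n$ is a corridor.

Since $H_1$ is prime, $x_{a_n}\in S_n$ has two paths to $r\in S_1$ with disjoint interiors. This contradicts Proposition 10. ∎

### 4.5 Infinite chains reduce to finite chains

**Lemma 15.** *Let $G'$ be an $N$-free chain with distinct states $i$ and $j$. Suppose that every other state $u$ has a path to $i$ and a path to $j$ that share only $u$. Then $G'$ is finite.*

*Proof.* Each edge leaving a state $u$ is an exit of $\{u\}$ toward $i$ or $j$, because its head reaches one of them avoiding $u$. So out-degrees are less than $2N$. Suppose that $G'$ is infinite. By König's lemma, it has an infinite path $R$ starting at $i$.

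*Step 1: For each finite set $Z$, all but finitely many states of $R$ lie in one component of $G'\setminus Z$.* By enlarging $Z$, we may assume that it is strongly connected and contains $i$ and $j$. Let $z$ be the last state of $R$ in $Z$.

Each later state $x$ of $R$ has two paths to $Z$ that share only $x$ and stop on first meeting $Z$. Infinitely many such states $x_1,x_2,\dots$, listed along $R$, have the same pair of endpoints $\{s,t\}$. By considering a shortest path from this pair to $z$ inside $Z$, we may name the endpoints so that $s$ has a path to $z$ inside $Z\setminus\{t\}$.

Let $P_k$ and $Q_k$ be the paths from $x_k$ to $s$ and to $t$. Let $X_m$ be the closed walk made of the path from $s$ to $z$, then $R[z,x_m]$, then $P_m$. It avoids $t$.

For $k<m$, the last state of $Q_k$ in $X_m$ lies outside $Z$ and is the tail of an exit of $X_m$ toward $t$. Each $Q_k$ is finite. By a diagonal argument, we may therefore pass to a subsequence in which this state $v_k$ does not depend on $m>k$. By Lemma 4, the $v_k$ take fewer than $N$ values, so one value $v$ occurs infinitely often.

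Take $k<m$ with $v_k=v_m=v$. Then $v\in(X_m\cap Q_m)\setminus Z$. Since $P_m\cap Q_m=\{x_m\}$, the state $v$ lies on $R$ after $z$. Infinitely many $x_k$ reach $v$ avoiding $Z$, so the part of $R$ after $v$ lies in one component of $G'\setminus Z$. Denote this component by $C(Z)$.

*Step 2: Building a corridor.* Let $y_1=i$. We construct finite sets $S_1,S_2,\dots$, and write $Z_s=S_1\cup\dots\cup S_{s-2}$, which is empty for $s\le2$.

Suppose that $S_1,\dots,S_{s-1}$ and $y_s\in C(Z_s)$ are given. Choose $y_{s+1}\in C(Z_{s+1})$, which is contained in $C(Z_s)$. Let $S_s$ be a finite strongly connected subset of $C(Z_s)$ that contains $y_s$ and $y_{s+1}$. For $s=1$, also require $j\in S_1$.

These sets form a corridor. For $n=8N^3$, the two paths from $y_n$ to $i$ and $j$ contradict Proposition 10. ∎

**Proposition 16.** *Let $i\ne j$ be states of an $N$-free chain $G$. There is a finite strongly connected minor $G'$, whose states include $i$ and $j$ and whose edges keep their tails and variables from $G$, such that $\pi_i/\pi_j$ is the same in $G$ and $G'$ for all admissible rates on $G$.*

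*Proof.* Say that $w$ *shields* $v$ if every path from $v$ to $\{i,j\}$ contains $w$. This relation is reflexive and transitive. Let $U$ be the set of states shielded only by themselves. It contains $i$ and $j$.

Each state $v$ is shielded by exactly one state $\rho(v)\in U$. For existence, take the last state that shields $v$ along a fixed path from $v$ to $\{i,j\}$. For uniqueness, note that if $w$ and $w'$ both shield $v$ and $w$ comes first on that path, then $w'$ shields $w$.

If $v\notin U$, then $\rho(v)$ shields every out-neighbor of $v$. Hence, for $u\in U$, every edge leaving $V_u=\rho^{-1}(u)$ has tail $u$, and every state of $V_u$ reaches $u$ inside $V_u$.

Let $G'$ have state set $U$, with an edge $(u,\rho(v))$ for each edge $(u,v)$ that leaves $V_u$. It is a strongly connected minor of $G$. Its balance equations are the cut equations of the sets $V_u$, so the restriction of $\pi$ to $U$ solves them.

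A path to $\{i,j\}$ in $G$ that avoids $w\in U$ avoids all of $V_w$. So no state of $G'$ shields another. By Menger's theorem and Lemma 15, $G'$ is finite. Its balance equations therefore determine $\pi_i/\pi_j$. ∎

The chain $G'$ is $N$-free. Taking $f_{i,j}=T_j(G')$ and $f_{j,i}=T_i(G')$, and applying Proposition 12, completes the proof of Theorem 5(b).

### 4.6 Open questions

If $N$ is the least value for which $G$ is $N$-free, Theorem 5 places the depth between $\log_2N-O(1)$ and $2^{O(N^4\log N)}$. We do not know whether the upper bound can be made polynomial. The theorem concerns the whole distribution and does not classify individual pairs of states. It also leaves open what happens when subtraction, or sums of unbounded length, are allowed.

## 5 Examples

### 5.1 Queue with batch arrivals

The last example of [CG] is a queue whose batches have size one or two. Its transitions are, for $k\ge0$,

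$$k+1\to k,\qquad k\to\overline{k+1},\qquad \overline{k+1}\to k+1,\qquad \overline{k+1}\to k+2 .$$

Comte and Grosof observe that cuts of a fixed level never connect this graph, and state that it has no product-form distribution at a finite level. Their cut conditions are only sufficient, so this statement requires a lower bound. Theorem 5 supplies one.

Use the branch sets $\{0\}$, $\{1\}$, and $\{k+2,\overline{k+1}\}$ with base $k+2$. They give a minor with transitions $k+1\to k$ and $k\to k+2$. Numbering its first $N$ states backward gives $\mathsf{Pair}_N$. The queue therefore has no finite-level product form, even up to constant factors.

### 5.2 Two queues in tandem

The states are the pairs $(a,b)$ of queue lengths. Transitions lead to $(a+1,b)$, $(a-1,b+1)$ and $(a,b-1)$ whenever these are states.

The set $\{b\le1\}$ is strongly connected. For $1\le a\le N$, the edge $(a,1)\to(a-1,2)$ is an exit of this set toward $(N,2)$. By Lemma 4, the chain is not $N$-free for any $N$. The classical product form of this network [K] thus depends on relations between its rates: no graph-based product form of finite level can replace it.

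### 5.3 Chains in which every transition has a reverse

**Corollary 17.** *Let $G$ be a formal Markov chain without parallel edges, in which the reverse of each edge is an edge. Then $G$ has finite depth if and only if the blocks of its underlying undirected graph (its bridges and maximal 2-connected subgraphs) have bounded size.*

*Proof.* Suppose that $G$ is $N$-free, and consider a 2-connected block. It stays connected when a state is removed, so its degrees are less than $N$ by Lemma 4. Its cycles have fewer than $N$ states, since otherwise $\mathsf{Clear}_N$ is a minor. Any two of its states lie on a common cycle, so its diameter is less than $N$. Hence it has at most $N^N$ states.

Conversely, suppose that all blocks have at most $M$ states. Fix a block, and group each of its states with the parts of the graph attached to the block at that state. The cut equations of these groups are the balance equations of the block. By (1), the ratio for two adjacent states is therefore a quotient of two polynomials with at most $M^M$ monomials each. Every other ratio is a product of such quotients, so the depth is at most $\lceil M\log_2M\rceil$. ∎
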